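# Limits of Hierarchical Presentations of Substitutes Valuations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove approximation lower bounds for the S- and H-presentations of Bing, Lehmann and Milgrom, on $n$ items. A single satiation can take an S-valuation a factor $n^{1/3}/3$ away from all S-valuations. Every H-valuation, however deeply its satiations are nested, is within a factor $O(\log n)$ of a plain assignment valuation, and this order is optimal. Finally, for infinitely many $n$, we give an explicit endowed assignment valuation of linear size that cannot be approximated within $n^{1/100}$ by combining S- and H-valuations through convolution and satiation.

**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** substitutes, satiation, assignment valuations, approximation

## 1. BACKGROUND

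Let $\Omega$ be a set of $n\ge 2$ items. A valuation is a monotone function $v:2^\Omega\to\mathbb R$ with $v(\emptyset)=0$. We say that $u$ *approximates $v$ within* $\alpha$ if $u(A)\le v(A)\le\alpha u(A)$ for all $A$. The convolution of $v$ and $v'$, and the $k$-satiation of $v$, are the valuations
$$A\mapsto\max_{B\subseteq A}\big(v(B)+v'(A\setminus B)\big),\qquad A\mapsto\max_{B\subseteq A,\ |B|\le k}v(B).$$
An *assignment valuation* (OXS in [12]) is given by a finite set of jobs and a value $a^i_j\ge0$ for item $i$ in job $j$. A bundle is worth the value of its best matching to distinct jobs.

In [5], Bing, Lehmann and Milgrom showed that satiation preserves the substitutes property of Kelso and Crawford [11]. They proposed two short formats for substitutes valuations, S-presentations and H-presentations, and reported that neither class contains the other. In [9], Hatfield and Milgrom proposed a third format, endowed assignment valuations. In [14], Ostrovsky and Paes Leme showed that it too misses some substitutes valuations.

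There are general obstacles to short formats. Hajek [8] gave a dimension bound. Balcan and Harvey [2] showed that no polynomial-size format approximates all substitutes valuations better than $n^{1/3}$, up to logarithmic factors. These arguments apply to all short formats alike, and do not tell us whether one is much more expressive than another. In [7], Dobzinski, Feige, Feldman and Paes Leme studied approximation of larger classes by substitutes valuations. Among the short formats above, we know of exact separations only.

We measure the gaps between these formats. Section 2 gives a polynomial gap between S-valuations and their satiations. Section 3 shows that the worst-case gain of H-presentations over assignment valuations is $\Theta(\log n)$. Section 4 uses this to show that endowments can improve on all the constructions of [5] by a polynomial factor.

## 2. SATIATED S-VALUATIONS

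A *hierarchy* is a family of sets, any two of which are nested or disjoint. Its ground set can always be ordered so that every member is an interval. An *S-valuation* has the form
$$u(A)=\sum_{h\in\mathcal H}\varphi_h(|A\cap h|),$$
where $\mathcal H$ is a hierarchy on $\Omega$ and each $\varphi_h$ is concave and nondecreasing, with $\varphi_h(0)=0$. Such valuations are laminar concave functions in the sense of Murota [13]. We extend $\varphi_h$ as a constant beyond $|h|$.

Think of a firm with $m$ openings. There are $m^2$ specialties with $m$ candidates in each, and the firm gains one unit for each specialty it staffs. Its valuation is the $m$-satiation of the S-valuation that counts specialties.

**Theorem 1.** *Partition $n=m^3$ items into $m^2$ groups of size $m$. Let $v(A)$ be the minimum of $m$ and the number of groups that meet $A$. No S-valuation approximates $v$ within a factor less than $n^{1/3}/3$.*

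*Proof.* Let $u\le v$ be an S-valuation, and order the items so that each $h\in\mathcal H$ is an interval. Form a set $Z$ by choosing one item uniformly from every group. Cut $Z$ into $m$ consecutive runs $Z_1,\dots,Z_m$ of $m$ items each. Every run has $v(Z_s)=m$.

At most two runs meet a given $h$ without being contained in it. At most $|Z\cap h|/m$ runs are contained in it, and $\mathbb E|Z\cap h|=|h|/m$. Hence
$$\mathbb E\sum_s u(Z_s)\le 2u(\Omega)+\sum_h\varphi_h(m)\frac{|h|}{m^2}.\tag{1}$$
For each group $Q$, concavity gives $\varphi_h(|Q\cap h|)\ge\varphi_h(m)|Q\cap h|/m$. Summing over $h$ and $Q$,
$$\sum_h\varphi_h(m)\frac{|h|}{m}\le\sum_Q u(Q)\le m^2 .$$
Since $u(\Omega)\le m$, the right side of (1) is at most $3m$. Some run, for some $Z$, therefore has $u(Z_s)\le3$. ∎

## 3. NESTED SATIATION

In an *H-presentation* the items are doctors. A hospital has basic units, and doctor $i$ has value $a^i_j\ge0$ in unit $j$. There is a hierarchy on the units, with an integer limit $b_h\ge0$ for each member $h$. An allocation places each doctor in at most one unit. It is feasible if it places at most $b_h$ doctors in the units of $h$, for all $h$. The *H-valuation* of a bundle is the largest total value of a feasible allocation of its doctors.

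H-valuations are closed under convolution, by putting two hospitals side by side. They are closed under satiation, by limiting the set of all units. They include all assignment valuations, and also the valuation of Theorem 1. We now determine how much the nested limits add.

**Theorem 2.** *Every H-valuation on $n$ items is approximated within $O(\log n)$ by an assignment valuation. The constant is absolute: it does not depend on the values, the number of units or the depth of the hierarchy.*

**Theorem 3.** *For every $d\ge1$ there is an H-valuation on $n=d4^d$ items, with all $a^i_j\in\{0,1\}$, that no assignment valuation approximates within a factor less than $d/11$.*

The idea behind Theorem 2 is to replace each limit $b$ by a pool of about $b\log n$ tokens, and to map each pool at random into the pool above it. Losing even a constant factor at each level would be too costly, so we analyze all the levels together.

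Consider a rooted tree whose leaves all have the same depth. The *level* $\ell(h)$ of a node is its height above the leaves. The *weight* of a set $W$ of nodes is $\omega(W)=\sum_{h\in W}2^{\ell(h)}$. A set of nodes on a single level is *sparse* if, for every node $g$, its members in the subtree of $g$ have weight at most $2^{\ell(g)}$.

**Lemma 1.** *There is an absolute integer $C$ with the following property. Take such a tree with root at level $L\ge1$ and at most $4^L$ leaves. Put $t=CL$, and give each node $h$ a set $B_h$ of $t2^{\ell(h)}$ tokens. Then there are maps $B_h\to B_{\mathrm{parent}(h)}$ such that every sparse set $A$ of leaves satisfies*
$$\Big|\bigcup_{h\in A}\Gamma(h)\Big|\ge|A|,$$
*where $\Gamma(h)$ is the image of $B_h$ in $B_{\rm root}$ under the composed maps.*

*Proof.* Map every token independently and uniformly. For $S\subseteq B_{\rm root}$, let $\theta_h(S)$ be the fraction of tokens of $B_h$ whose image lies in $S$. Put
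$$\lambda=\lceil\log_2L\rceil,\qquad \varepsilon_\ell=\frac1{2(\ell+1)(\ell+2)}.$$
Then $\lambda\le L\le2^\lambda<2L$ and $\sum_{\ell\ge0}\varepsilon_\ell=1/2$. A node $h$ of level $\ell<\lambda$ *jumps* for $S$ if $\theta_h(S)\ge\theta_{\mathrm{parent}(h)}(S)+\varepsilon_\ell$. We show that each of the following statements fails with probability less than $1/4$.

(a) For every $S$, every sparse set $W$ of level-$\lambda$ nodes, all with $\theta_h(S)\ge1/2$, has $\omega(W)\le|S|/2$.

(b) For every $S$, the nodes that jump for $S$ have total weight at most $|S|/2$.

*Statement (a).* Fix a nonempty sparse set $W$ on level $\lambda$. Independently of the maps, draw $16\cdot2^\lambda$ uniform tokens with replacement from each $B_h$, $h\in W$. The number of draws is $M=16\omega(W)\ge16L|W|$. Call a draw a *repeat* if it has the same image at the root as an earlier draw.

Suppose that the maps make $W$ violate (a) for some $S$, so that $|S|<M/8$. The number of draws with image in $S$ has mean at least $M/2$ and variance at most $M/4$. By Chebyshev's inequality it is at least $M/4$ with probability at least $1-4/M\ge1/2$. In that event there are at least $M/8$ repeats.

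Now bound the unconditional probability of so many repeats. Follow the draws to the root one at a time, revealing the maps only at the tokens visited. Until the current path meets an earlier one, its token at each node $g$ is a fresh uniform element of $B_g$. By sparsity, earlier paths occupy at most $16\cdot2^{\ell(g)}$ tokens there. Given the past, a draw is thus a repeat with probability at most $16(L+1)/t\le32/C$. For $C\ge2^{21}$, the probability of at least $M/8$ repeats is at most
$$2^M(32/C)^{M/8}\le2^{-M}.$$
So $W$ violates (a) with probability at most $2\cdot2^{-M}$. The sum over all $W$ is at most $2\sum_{s\ge1}4^{Ls}2^{-16Ls}<1/4$.

*Statement (b).* Fix a nonempty set $J$ of nodes below level $\lambda$, and put $\kappa=\omega(J)$. We bound the probability that all of them jump for some $S$ with $|S|<2\kappa$.

Reveal the maps out of all nodes of level at least $\lambda$. Let $Y$ be the union of $\Gamma(g)$ over the level-$\lambda$ ancestors $g$ of members of $J$. Only $S\cap Y$ affects the jumps in $J$, and $|Y|\le t2^\lambda|J|\le2tL\kappa$. The number of subsets of $Y$ of size at most $2\kappa$ is at most $(etL)^{2\kappa}$.

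Fix one such subset $S$, and reveal the remaining maps level by level, downwards. Given the higher levels, $\theta_h(S)$ is the average of $t2^{\ell(h)}$ independent Bernoulli variables of mean $\theta_{\mathrm{parent}(h)}(S)$. Different nodes on one level are conditionally independent. By Hoeffding's inequality, a node of level $\ell$ jumps with conditional probability at most $\exp(-2\varepsilon_\ell^2t2^\ell)$. The probability that we want is therefore at most
$$\prod_{h\in J}\exp\Big(-2^{\ell(h)+1}\big(\varepsilon_{\ell(h)}^2t-\ln(etL)\big)\Big).\tag{2}$$

For $\ell<\lambda$ we have $\varepsilon_\ell^{-2}\le4(2+\log_2L)^4$. A sufficiently large $C$ thus gives $\ln(etL)\le\varepsilon_\ell^2t/2$ for all $L\ge1$ and $\ell<\lambda$. Also $2^\ell\varepsilon_\ell^2\ge1/225$ for all $\ell$. For large $C$, each factor of (2) is then at most $e^{-CL/225}\le8^{-L-1}$. The tree has at most $(L+1)4^L\le8^L$ nodes, so the sum over all nonempty $J$ is at most $e^{1/8}-1<1/4$.

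*Conclusion.* Fix maps satisfying (a) and (b). Let $A$ be a sparse set of leaves and $S=\bigcup_{h\in A}\Gamma(h)$. Let $W_0$ consist of the level-$\lambda$ nodes with $\theta_h(S)\ge1/2$, and let $W$ be a maximal sparse subset of $W_0$.

Call $g$ *tight* if the members of $W$ in its subtree have weight exactly $2^{\ell(g)}$. Members of $W$ are tight. By maximality, every other member of $W_0$ has a tight ancestor, since all the weights involved are multiples of $2^\lambda$. The highest tight nodes have disjoint subtrees and total weight $\omega(W)$. As $A$ is sparse, at most $\omega(W)\le|S|/2$ of its leaves lie in subtrees rooted in $W_0$.

Any other leaf of $A$ has $\theta=1$, while its level-$\lambda$ ancestor has $\theta<1/2$. So the leaf lies in the subtree of a node that jumps. By sparsity and (b), there are at most $|S|/2$ such leaves. Hence $|A|\le|S|$. ∎

A single random layer of this kind is the classical construction of a concentrator, going back to Pinsker. Devanur et al. [6] use one to approximate budget-additive functions by coverage functions. The auxiliary draws in (a) follow the double-sampling idea of Vapnik and Chervonenkis.

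*Proof of Theorem 2.* Let $v$ be the H-valuation. Discard limits above $n$, and make sure that the set of all units has a limit of at most $n$. Replace each unit by $n$ *seats*, each holding one doctor and inheriting the unit's values and its place in the hierarchy. The sets of seats that respect the limits are the independent sets of a laminar matroid.

We first reduce the number of seats. For each doctor $i$, let $P_i$ be a basis chosen greedily in order of decreasing value to $i$. Suppose that a feasible allocation uses the seats $I$ and puts $i$ in $p\notin P_i$. The seats of $P_i$ that are at least as valuable to $i$ as $p$ span $p$, but $I\setminus\{p\}$ does not. So one of those seats is not spanned by $I\setminus\{p\}$, and $i$ can move to it without loss. Doing this for every doctor shows that the seats in $P=\bigcup_iP_i$ suffice, and $|P|\le n^2$. If $P$ is empty then $v=0$, so assume that it is not. Every $h$ that meets $P$ has $b_h\ge1$.

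Put $L=\lceil\log_2n\rceil$. For $0\le\ell\le L$, take the maximal sets among the singletons of $P$ and the sets $h\cap P$ with $b_h\le2^\ell$. They partition $P$. These partitions are nested and the last is $\{P\}$, so they form the levels of a tree with at most $4^L$ leaves. Apply Lemma 1, and write $\Gamma(p)$ for the token set $\Gamma$ of the leaf containing seat $p$.

Let $w$ be the assignment valuation whose jobs are the root tokens, and in which doctor $i$ has value $\max\{a^i_p:z\in\Gamma(p)\}$ in job $z$. An empty maximum is $0$. We claim that
$$v\le w\le2tv.$$

An independent set of seats has at most $2^\ell$ seats in each level-$\ell$ node. Its seats therefore lie in distinct leaves, and those leaves form a sparse set. Subsets of sparse sets are sparse, so by Lemma 1 and Hall's theorem each of these seats $p$ can be given its own token in $\Gamma(p)$. Thus $v\le w$.

Conversely, take an optimal matching for $w(A)$ that uses only pairs of positive value. Send each matched doctor to a seat that attains the corresponding maximum. Each nonempty $h\cap P$ lies in a node $g$ of level $\lceil\log_2b_h\rceil$. The doctors sent to $h$ hold distinct tokens of $\Gamma(g)$, so there are at most $2tb_h$ of them.

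List the matched doctors so that, for every $h$, those sent to $h$ are consecutive. Deal them cyclically into $2t$ piles. Each pile respects every limit, so it gives a feasible allocation to the original units. Some pile has value at least $w(A)/2t$, which proves the claim. The required valuation is $w/2t$. ∎

For the lower bounds we show that, when there are several items of each type, an assignment valuation behaves like a coverage function of the types. A *coverage function* on a finite set $X$ has the form
$$g(Y)=\sum_{U\subseteq X}c_U\,\mathbf 1[Y\cap U\ne\emptyset],\qquad c_U\ge0.$$

**Lemma 2.** *Partition $\Omega$ into groups $Q_x$, $x\in X$, each of size $K$. Let $u$ be an assignment valuation with $u(Q_x)\le1$ for all $x$. There are a coverage function $g$ on $X$ and representatives $i_x\in Q_x$ such that, for all $Y\subseteq X$,*
$$g(Y)\le u\Big(\bigcup_{x\in Y}Q_x\Big),\qquad u(\{i_x:x\in Y\})\le g(Y)+\frac{|Y|}K .$$

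*Proof.* Fix an optimal matching $M_x$ for each $Q_x$. By duality for the assignment problem [15], there are numbers $y_i\ge0$, $i\in Q_x$, and job prices $p^x_j\ge0$, with total $u(Q_x)$, such that $a^i_j\le y_i+p^x_j$. Equality holds on $M_x$, and jobs unused by $M_x$ have price $0$. Choose $i_x$ with $y_{i_x}\le1/K$, and put
$$g(Y)=\sum_j\max_{x\in Y}p^x_j .$$
Decomposing each maximum into level sets shows that $g$ is a coverage function.

For each job $j$ with a positive maximum, pick a maximizing $x\in Y$ and give $j$ to its partner in $M_x$. This is a matching of value at least $g(Y)$, which gives the first inequality. The second follows by summing $a^{i_x}_j\le1/K+p^x_j$ over an optimal matching of the representatives. ∎

*Proof of Theorem 3.* The basic units are the leaves of a complete 4-ary tree of height $d$. The leaves below a node of level $\ell$ have joint limit $2^\ell$, for $0\le\ell\le d$. For each leaf there are $d$ doctors, who have value $1$ there and $0$ elsewhere. Call this valuation $v$, and let $u\le v$ be an assignment valuation. Lemma 2, with $K=d$, gives a coverage function $g$ on the leaves, with coefficients $c_U$. Its value on the leaves below any level-$\ell$ node is at most $2^\ell$.

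From a node $h$, grow a random binary subtree by independently keeping two uniformly chosen children of each node reached. Let $y_h(U)$ be the probability that its leaves meet $U$. With $h$ uniform on level $\ell$, define
$$\sigma_\ell=2^{-\ell}\,\mathbb E_h\sum_Uc_Uy_h(U),\qquad q_\ell=2^{-\ell}\,\mathbb E_h\sum_Uc_Uy_h(U)^2 .$$
The sets $U$ with $y_h(U)>0$ have total coefficient at most $2^\ell$. By Cauchy–Schwarz and $y_h(U)\le1$,
$$\sigma_\ell^2\le q_\ell\le\sigma_\ell\le1.\tag{3}$$

Fix $U$. Let a node have probability $y$, and let the probabilities of its four children have mean $\bar y$ and mean square $s$. Inclusion–exclusion for two distinct children gives $y=2\bar y-(4\bar y^2-s)/3$. The union bound gives $y\le2\bar y$. Hence $y\le2\bar y-y^2/3+s/3$, and averaging yields
$$\sigma_{\ell+1}\le\sigma_\ell-\frac{q_{\ell+1}}3+\frac{q_\ell}6 .$$
Put $\Phi_\ell=\sigma_\ell+q_\ell/6$. By (3), $\Phi_\ell\le7\sigma_\ell/6\le7/6$, and
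$$\Phi_\ell\ge\Phi_{\ell+1}+\frac{q_{\ell+1}}6\ge\Phi_{\ell+1}+\frac6{49}\Phi_{\ell+1}^2 .$$
If $\Phi_d>0$, it follows that for all $\ell<d$,
$$\frac1{\Phi_{\ell+1}}-\frac1{\Phi_\ell}\ge\frac{6/49}{1+1/7}>\frac1{10}.$$
In all cases, then, $\sigma_d\le\Phi_d\le10/d$. So the leaf set $Y$ of some binary subtree grown from the root has $g(Y)\le10\cdot2^d/d$. Its $2^d$ representatives are worth $2^d$ under $v$, and at most $11\cdot2^d/d$ under $u$. ∎

A constant gap between a single limit and coverage functions appears in [6]. Bilmes and Bai [4] proved exact separations for nested concave functions. The proof above accumulates losses in a tree of bounded degree, which is what makes the bound logarithmic in $n$.

## 4. ENDOWMENTS

An *endowed assignment valuation* has the form $v(A)=w(A\cup T)-w(T)$, where $T$ is a set of incumbents disjoint from $\Omega$ and $w$ is an assignment valuation on $\Omega\cup T$. Such valuations are substitutes [9]. We compare them with all the constructions of [5] taken together.

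**Definition 1.** *A valuation on $\Omega$ is* composite *if it is obtained from S-valuations and H-valuations on $\Omega$ by finitely many convolutions and satiations.*

We put no bound on the size of such an expression.

**Theorem 4.** *For each $d\ge1$ there is an explicit endowed assignment valuation $v$ on $n=2^{29d}$ items, given by a $0$–$1$ value matrix with at most $3n$ nonzero entries, such that:*

1. *no assignment valuation approximates $v$ within a factor less than $n^{1/97}/2$;*
2. *if $d$ is sufficiently large, no composite valuation approximates $v$ within $n^{1/100}$.*

The second part will follow from the first and the next lemma.

**Lemma 3.** *Every composite valuation is approximated within $1+\log_2n$ by an H-valuation, and hence within $O(\log^2n)$ by an assignment valuation.*

*Proof.* Convolution and satiation preserve a common approximation factor, and they preserve the class of H-valuations. For the first assertion it is therefore enough to treat an S-valuation $v$.

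We use a heavy-path decomposition [16]. Link each nonempty member of the hierarchy to its parent if it contains more than half of the parent's items. The links partition the nonempty members into chains. Each item belongs to members of at most $D=1+\log_2n$ chains.

Let $v_R$ be the sum of the terms of $v$ that belong to a chain $R$. It is the assignment valuation with jobs $1,\dots,n$ and values
$$a^i_j=\sum_{h\in R:\ i\in h}\big(\varphi_h(j)-\varphi_h(j-1)\big).$$
Indeed, by concavity, $h$ contributes at most $\varphi_h(|A\cap h|)$ to any matching of $A$. Equality holds for all $h\in R$ when the items receive jobs $1,2,\dots$ from the innermost set outwards.

The convolution $u$ of the $v_R$ is an assignment valuation, and $u\le\sum_Rv_R=v$. Given $A$, send each item to a uniformly random chain among those in which it occurs, if there are any. Each positive pair of an optimal matching for $v_R(A)$ survives with probability at least $1/D$. So $u(A)\ge v(A)/D$. The second assertion now follows from Theorem 2. ∎

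In our example every incumbent occupies a routine post. A new hire can only take over one particular post. This frees its incumbent for one of several other jobs.

*Proof of Theorem 4. The valuation.* Let $m=2^{14}$, and let $G$ be the set of cells of an $m\times m$ grid. A *line* is a row or a column. For $Y\subseteq G$, let $N(Y)$ be the set of lines that meet $Y$.

The set of *types* is $X=G^d$, and the *special jobs* are the $d$-tuples of lines. Type $(x_1,\dots,x_d)$ is qualified for job $(l_1,\dots,l_d)$ if $x_s\in l_s$ for all $s$. For $Y\subseteq X$, let $r(Y)$ be the largest number of types of $Y$ that can be matched to distinct special jobs for which they are qualified. There are $K=2^d$ items of each type, so $n=2^{29d}$. Let $\tau(A)$ be the set of types that occur in $A$, and put
$$v(A)=r(\tau(A)).$$

To present $v$, introduce one incumbent and one routine post for each type $x$. The incumbent has value $1$ in this post and in the $2^d$ special jobs for which $x$ is qualified. Items of type $x$ have value $1$ in this post. All other values are $0$, so there are $2n+|X|\le3n$ nonzero entries.

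Clearly $w(T)=|X|$ and $w(A\cup T)\ge|X|+r(\tau(A))$. For the reverse inequality, take a matching of $A\cup T$ made of pairs of value $1$. Let $Y$ be the set of types whose incumbents hold special jobs. The post of $x\in Y$ can be filled only if $x\in\tau(A)$. The matching thus has size at most
$$|Y|+|X\setminus Y|+|Y\cap\tau(A)|\le|X|+r(\tau(A)).$$
So $v(A)=w(A\cup T)-w(T)$.

We need two facts about $r$. First, a product of $d$ lines has $r=m^d$: match each of its types to the tuple of perpendicular lines through it. Second, $r(Y_1\times\dots\times Y_d)$ is at most both $\prod_s|Y_s|$ and $\prod_s|N(Y_s)|$. Therefore
$$r(Y_1\times\dots\times Y_d)\le\prod_s\psi(Y_s),\qquad\text{where }\psi(Y)=\sqrt{|Y|\,|N(Y)|}.\tag{4}$$

*An inequality on the grid.* Let $l$ be a uniform line and $z$ a uniform cell. Select each line independently with probability $m^{-1/2}$, and let $F$ be the set of cells whose row and column are both selected. We claim that every $U\subseteq G$ satisfies
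$$\Pr[l\cap U\ne\emptyset]\le\frac m2\Pr[z\in U]+\frac45\Pr[F\cap U\ne\emptyset].\tag{5}$$

View $U$ as the edge set of a bipartite graph on $N(U)$, and let $\nu\le m$ be its number of components. Then $|N(U)|\le|U|+\nu$, so the left side of (5) is at most $|U|/(2m)+\nu/(2m)$. The first of these terms equals $(m/2)\Pr[z\in U]$. Choosing one edge from each component gives $\nu$ cells in distinct rows and columns. Hence
$$\Pr[F\cap U\neq\emptyset]\ge1-(1-1/m)^\nu\ge(1-1/e)\frac\nu m\ge\frac58\cdot\frac\nu m,$$
which proves (5).

Define a measure on the subsets of $G$ by $\mu(Y)=\frac m2\Pr[Y=\{z\}]+\frac45\Pr[Y=F]$. By (5), every coverage function $f$ on $G$ satisfies
$$\mathbb Ef(l)\le\sum_Y\mu(Y)f(Y).\tag{6}$$
We have $\mathbb E|F|=m$ and $\mathbb E|N(F)|\le2\sqrt m=m/64$. By Cauchy–Schwarz, $\mathbb E\psi(F)\le m/8$. Thus
$$\sum_Y\mu(Y)\psi(Y)\le\frac m{\sqrt2}+\frac m{10}<0.81\,m.\tag{7}$$

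*Taking products.* Let $u\le v$ be an assignment valuation. Lemma 2 gives representatives and a coverage function $g\le r$ on $X$.

When all factors but one are fixed, $g(Y_1\times\dots\times Y_d)$ is a coverage function of the remaining factor. This is because the product meets a given set exactly when that factor meets a certain fixed subset of $G$. We may therefore apply (6) to each coordinate in turn. For independent uniform lines $l_1,\dots,l_d$, inequalities (4) and (7) give
$$\mathbb E\,g(l_1\times\dots\times l_d)\le\sum_{Y_1,\dots,Y_d}\Big(\prod_s\mu(Y_s)\Big)\,g(Y_1\times\dots\times Y_d)\le(0.81\,m)^d .$$

Choose a product of lines on which $g$ is at most this bound, and let $A$ be its set of representatives. Then $v(A)=m^d$, while
$$u(A)\le(0.81^d+2^{-d})\,m^d\le2\cdot0.81^d\,m^d.$$
Since $1/0.81>2^{0.3}$ and $0.3/29>1/97$, part 1 follows.

If a composite valuation approximates $v$ within $\alpha$, then by Lemma 3 an assignment valuation approximates $v$ within $O(\alpha\log^2n)$. By part 1, $\alpha>n^{1/100}$ once $d$ is large. ∎

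In matroid terms, $v$ is the rank function of a parallel extension of a transversal matroid. That it has an endowed presentation is an instance of the theorem of Ingleton and Piff [10] that gammoids are contractions of transversal matroids. The use of a product graph is inspired by the polynomial lower bounds of Awerbuch et al. [1] for oblivious assignment of clients to servers. The good behavior of coverage functions under products is studied by Bérczi et al. [3].

We have not tried to optimize the exponent in Theorem 4. By Theorems 2 and 4, any format that approximates all endowed assignment valuations within $n^{o(1)}$ must go beyond S-valuations, H-valuations, convolution and satiation.
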